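# A SHORT CONVERGENCE PROOF FOR SEQUENTIAL QUADRATIC PROGRAMMING WITH GRADIENT SAMPLING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the global convergence theorem of Curtis and Overton for their SQP-GS algorithm: with probability one, every cluster point of the iterates is stationary for the limiting penalty function. As in their theorem, the problem functions are locally Lipschitz and continuously differentiable on open dense sets, their values and gradients stay bounded, and the Hessian approximations are bounded and uniformly positive definite. We also make explicit two conditions that are implicit in the original paper. Gradients on the dense sets must generate the Clarke subdifferentials, as they do when these sets have full measure, and each Hessian approximation must be chosen before the current sample is drawn. Examples show that the theorem is false if either condition is omitted. The core of the proof is one exchange argument based on Helly's theorem.

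**Key words.** gradient sampling, sequential quadratic programming, nonsmooth optimization, constrained optimization, global convergence, Helly's theorem

**AMS subject classifications.** 49M37, 52A35, 65K05, 90C26, 90C55

## 1. Introduction.

This paper concerns the constrained problem

$$
\min_x\ f(x)\quad\text{s.t.}\quad c^j(x)\le 0,\quad j=1,\dots,m. \tag{1.1}
$$

We write $c^0:=f$. For $j=0,\dots,m$, the function $c^j$ is taken to be locally Lipschitz on $\mathbb R^n$ and continuously differentiable on an open dense set $\mathcal D^j$.

When the functions are *smooth*, a standard approach is sequential quadratic programming (SQP) with an $\ell_1$ penalty [12]. When the problem is *nonsmooth but unconstrained*, one can use the gradient sampling (GS) method of Burke, Lewis, and Overton [4], which builds a search direction from gradients at random points near the iterate. Curtis and Overton [10] combined the two in their SQP-GS algorithm. Their main result [10, Theorem 3.3] says that, almost surely, all cluster points of the iterates are stationary for the penalty function or, if the penalty parameter tends to zero, for the constraint violation. Our purpose is to prove all the conclusions of that theorem by a simpler argument.

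Two conditions are implicit in [10] but missing from its numbered assumptions. Let $\overline\partial$ denote the Clarke subdifferential and $\mathbb B_\epsilon(x)$ the closed Euclidean ball of radius $\epsilon$ about $x$.

- **(C1)** For all $j$ and $x$, we have $\overline\partial c^j(x)=\bigcap_{\epsilon>0}\operatorname{cl}\operatorname{conv}\nabla c^j(\mathbb B_\epsilon(x)\cap\mathcal D^j)$.
- **(C2)** The Hessian approximation $H_k$ is chosen before the sample points of iteration $k$ are drawn.

The formula in (C1) is stated as a fact in [10, section 1]. It is valid when $\mathcal D^j$ has full measure [7, Theorem 2.5.1], which is how the hypothesis is described in [10, section 6]. The survey [3] points out that density alone does not support the classical GS proofs. Condition (C2) underlies [10, Lemma 3.8], where $H_k$ is held fixed while the sample varies, and the implementation in [10, section 4] satisfies it. We assume both conditions, and we show that the theorem is false if either is dropped.

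The main difficulty is to show that the sampling radius is reduced infinitely often. If it is not, then the iterates converge and the step sizes vanish. Consider the largest limiting optimal value of the subproblems whose samples lie near the limit point. A rejected trial step reveals gradients whose inclusion would raise this value. By Helly's theorem, $n+1$ gradients per function already suffice to raise it. The algorithm samples arbitrarily good approximations of those gradients infinitely often, so the value was not the largest.

The simplest earlier argument known to us is Kiwiel's [14] for the unconstrained case. It is the model for [10] and for later analyses such as [2, 5, 9]; see also [1] for a recent extension of GS to noisy functions. That argument uses Carathéodory's theorem to build samples that approximate, within a tolerance, the least-norm element of an $\epsilon$-subdifferential. It then distinguishes whether or not the limit point is $\epsilon$-stationary. In the second case it needs a perturbation lemma for nearly least-norm elements and a lower bound on the step size. The proof in [10] follows this plan with a subproblem having infinitely many gradients, and goes through it again for a vanishing penalty parameter. The proof below compares the sampled subproblems only with one another. It needs no approximation tolerance, perturbation lemma, or notion of $\epsilon$-stationarity, and it treats both behaviors of the penalty parameter at once.

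Several ingredients are borrowed. The summability estimate and its use to reach every cluster point come from [14]; we only shorten that step. Extracting a new gradient from a failed line search is the idea behind null steps in bundle methods and deterministic GS [13], and the mean value theorem plays a similar role in [4, 14]. The reduction of a convex minimax problem to $n+1$ functions is classical [11, 15], and reductions of this kind are combined with random sampling in [6, 8]. The use of a countable cover to deal with a random limit point appears in [2]. What we believe to be new is the exchange argument for GS in Lemma 3.8, together with Example 4.2.

Section 2 states the algorithm, and section 3 contains the proof. Section 4 gives the two counterexamples, and section 5 concludes.

## 2. The SQP-GS method.

We restate the method of [10] in notation suited to the proof.

### 2.1. Search direction subproblem.

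For $\rho\ge0$, the constraint violation and the penalty function are

$$
v(x):=\sum_{j=1}^m\max\{c^j(x),0\},\qquad \phi_\rho(x):=\rho f(x)+v(x).
$$

Given a tuple $G=(g^0,\dots,g^m)$ of vectors in $\mathbb R^n$ and a symmetric matrix $H\succ0$, define

$$
q_\rho(d;x,G,H):=\rho\big(f(x)+d^Tg^0\big)+\sum_{j=1}^m\max\{c^j(x)+d^Tg^j,0\}+\tfrac12d^THd .
$$

This function is jointly continuous in all its arguments, including $\rho$. It is strictly convex in $d$ and equals $\phi_\rho(x)$ at $d=0$. In particular,

$$
q_\rho(td;x,G,H)\le(1-t)\phi_\rho(x)+t\,q_\rho(d;x,G,H)\quad\text{for }t\in[0,1]. \tag{2.1}
$$

Iteration $k$ starts from a point $x_k\in\mathcal D:=\bigcap_j\mathcal D^j$, a radius $\epsilon_k$, a penalty parameter $\rho_k$, and a matrix $H_k$. For each $j$ it draws $p\ge n+1$ points $x^j_{k,1},\dots,x^j_{k,p}$. Conditionally on the past, all these points are independent, and $x^j_{k,i}$ is uniform on $\mathbb B_{\epsilon_k}(x_k)\cap\mathcal D^j$.

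Evaluating each $\nabla c^j$ at one of the points $x_k,x^j_{k,1},\dots,x^j_{k,p}$ produces a tuple, and there are $N:=(p+1)^{m+1}$ ways to do this. List the resulting tuples as $G_{k,1},\dots,G_{k,N}$ in such a way that

$$
G_{k,i}=\big(\nabla c^j(x^j_{k,i})\big)_{j=0}^m\ \text{ for }i=1,\dots,p,\qquad G_{k,N}=\big(\nabla c^j(x_k)\big)_{j=0}^m .
$$

The model, search direction, and model reduction are

$$
q_k(d):=\max_{1\le i\le N}q_{\rho_k}(d;x_k,G_{k,i},H_k),\qquad d_k:=\operatorname*{argmin}_d q_k(d),\qquad \Delta_k:=\phi_{\rho_k}(x_k)-q_k(d_k)\ge0. \tag{2.2}
$$

The maximum separates over $j$, so this is exactly the subproblem [10, (2.7)].

### 2.2. Algorithm statement.

In the following, a parameter keeps its value unless an update is specified.

**ALGORITHM 2.1** (SQP-GS [10]).

1. (Initialization) Fix $\epsilon_0,\rho_0,\theta_0,\nu>0$, constants $\eta,\gamma,\beta_\epsilon,\beta_\rho,\beta_\theta\in(0,1)$, an integer $p\ge n+1$, and $x_0\in\mathcal D$. Put $k=0$.
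2. (Direction) Select $H_k\succ0$, draw the sample points, and compute $d_k$ and $\Delta_k$ from (2.2).
3. (Parameters) If $\Delta_k\le\nu\epsilon_k^2$, put $\epsilon_{k+1}=\beta_\epsilon\epsilon_k$, $\alpha_k=0$, and $x_{k+1}=x_k$. In this case, also put $\theta_{k+1}=\beta_\theta\theta_k$ if $v(x_k)\le\theta_k$ and $\rho_{k+1}=\beta_\rho\rho_k$ if not, and skip step 4.
4. (Line search) Let $\alpha_k$ be the first of $1,\gamma,\gamma^2,\dots$ for which $x_{k+1}=x_k+\alpha_kd_k$ satisfies
$$
\phi_{\rho_k}(x_{k+1})\le\phi_{\rho_k}(x_k)-\eta\alpha_k\Delta_k. \tag{2.3}
$$
If this point is outside $\mathcal D$, take instead any $x_{k+1}\in\mathcal D$ that satisfies (2.3) and
$$
\|x_k+\alpha_kd_k-x_{k+1}\|\le\min\{\alpha_k,\epsilon_k\}\|d_k\|. \tag{2.4}
$$
5. (Loop) Increase $k$ by one and return to step 2.

Let $K:=\{k\mid\Delta_k\le\nu\epsilon_k^2\}$ be the set of iterations in which the radius is reduced.

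The line search is finite. Indeed, since $x_k\in\mathcal D$, (2.1) and (2.2) give

$$
\phi_{\rho_k}(x_k+td_k)=q_{\rho_k}(td_k;x_k,G_{k,N},H_k)+o(t)\le\phi_{\rho_k}(x_k)-t\Delta_k+o(t)\quad\text{as }t\downarrow0.
$$

For $k\notin K$, all small step sizes therefore satisfy (2.3) strictly. Whenever (2.3) is strict, a replacement point exists by continuity and the density of $\mathcal D$. If (2.3) holds with equality and a required replacement does not exist, a possibility not addressed in [10], we let the backtracking continue. In all cases, a rejected step size $t$ satisfies

$$
\phi_{\rho_k}(x_k+td_k)\ge\phi_{\rho_k}(x_k)-\eta t\Delta_k. \tag{2.5}
$$

## 3. Global convergence.

Throughout this section we assume (C1), (C2), and the two assumptions of [10].

*Assumption* 3.1. Each of $c^0=f,c^1,\dots,c^m$ is locally Lipschitz on $\mathbb R^n$, and $c^j$ is continuously differentiable on the open dense set $\mathcal D^j$.

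*Assumption* 3.2. The functions $c^j$ and their gradients are bounded on a convex set containing all iterates and sample points. Moreover, $\underline\xi I\preceq H_k\preceq\overline\xi I$ for all $k$, where $0<\underline\xi\le\overline\xi$.

**THEOREM 3.3.** *Under Assumptions 3.1 and 3.2 and conditions (C1) and (C2), with probability one the set $K$ is infinite and one of the following holds.*

(a) *There is $\rho_*>0$ such that $\rho_k=\rho_*$ for all large $k$, and each cluster point of $\{x_k\}$ is stationary for $\phi_{\rho_*}$. In addition, $v(x_k)\to0$ along $K$, so each cluster point of $\{x_k\}_{k\in K}$ is also feasible for (1.1).*

(b) *We have $\rho_k\to0$, and each cluster point of $\{x_k\}$ is stationary for $\phi_0=v$.*

To define stationarity, we associate with each ball $U\subset\mathbb R^n$ the set of tuples

$$
\mathcal G(U):=\prod_{j=0}^m\operatorname{cl}\nabla c^j(U\cap\mathcal D^j).
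$$

It is nonempty and compact by Assumption 3.1.

**DEFINITION 3.4.** *A point $\overline x$ is* stationary *for $\phi_\rho$ if, for every $\epsilon>0$, the function $d\mapsto\max_{G\in\mathcal G(\mathbb B_\epsilon(\overline x))}q_\rho(d;\overline x,G,H)$ is minimized at $d=0$.*

This is [10, Definition 3.4]. The choice of $H\succ0$ is immaterial, because the function is convex and its directional derivatives at $0$ do not depend on $H$.

The proof uses three textbook results.

- *Lebourg's mean value theorem* [7, Theorem 2.3.7]. If $h$ is locally Lipschitz on $\mathbb R^n$, then $h(b)-h(a)=g^T(b-a)$ for some $y$ on the segment $[a,b]$ and some $g\in\overline\partial h(y)$.
- *Lévy's conditional Borel–Cantelli lemma* [17, Theorem 12.15]. If $\{\mathcal F_k\}$ is a filtration and $E_k\in\mathcal F_{k+1}$, then, almost surely, $\sum_k\mathbb P(E_k\mid\mathcal F_k)=\infty$ implies that infinitely many $E_k$ occur.
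- *Helly's theorem* [16, Theorem 21.6]. A finite family of convex sets in $\mathbb R^n$ with empty intersection has a subfamily of at most $n+1$ sets with empty intersection.

We first record the consequences of descent.

**LEMMA 3.5.** *There is a constant $M$ such that $\|d_k\|\le M$ and $\|x_{k+1}-x_k\|\le2M\alpha_k$ for all $k$. Furthermore, $\sum_k\alpha_k\Delta_k<\infty$.*

*Proof.* Let $L$ be an upper bound for $\rho_0\|\nabla f(x_k)\|+\sum_{j\ge1}\|\nabla c^j(x_k)\|$ over all $k$. Then

$$
\phi_{\rho_k}(x_k)\ge q_k(d_k)\ge q_{\rho_k}(d_k;x_k,G_{k,N},H_k)\ge\phi_{\rho_k}(x_k)-L\|d_k\|+\tfrac12\underline\xi\|d_k\|^2,
$$

so $\|d_k\|\le M:=2L/\underline\xi$. The bound on $\|x_{k+1}-x_k\|$ follows from (2.4).

Next, use the standard shifted merit value $\Psi_k:=\rho_k\big(f(x_k)-\inf_l f(x_l)\big)+v(x_k)\ge0$. Inequality (2.3) holds for every $k$, trivially so for $k\in K$, and $\rho_{k+1}\le\rho_k$. Hence $\Psi_{k+1}\le\Psi_k-\eta\alpha_k\Delta_k$. Summing over $k$ completes the proof. ∎

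A rejected step reveals a tuple that the model is missing.

**LEMMA 3.6.** *Suppose that the step size $t$ is rejected in iteration $k$, and let $U$ be an open ball containing $x_k$ and $x_k+td_k$. Then some $G\in\mathcal G(U)$ satisfies*

$$
q_{\rho_k}(d_k;x_k,G,H_k)\ge q_k(d_k)+(1-\eta)\Delta_k .
$$

*Proof.* Let $g^j$ maximize $d_k^Tg$ over $g\in\operatorname{cl}\nabla c^j(U\cap\mathcal D^j)$, and put $G=(g^0,\dots,g^m)$. By (C1), $d_k^Tg\le d_k^Tg^j$ whenever $y\in U$ and $g\in\overline\partial c^j(y)$. Lebourg's theorem thus gives $c^j(x_k+td_k)\le c^j(x_k)+td_k^Tg^j$ for each $j$. With (2.5) and (2.1), this yields

$$
\begin{aligned}
\phi_{\rho_k}(x_k)-\eta t\Delta_k&\le\phi_{\rho_k}(x_k+td_k)\le q_{\rho_k}(td_k;x_k,G,H_k)\\
&\le(1-t)\phi_{\rho_k}(x_k)+t\,q_{\rho_k}(d_k;x_k,G,H_k).
\end{aligned}
$$

Therefore $q_{\rho_k}(d_k;x_k,G,H_k)\ge\phi_{\rho_k}(x_k)-\eta\Delta_k=q_k(d_k)+(1-\eta)\Delta_k$. ∎

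Probability enters only through the next lemma. Call an open ball in a Euclidean space *rational* if its radius and the coordinates of its center are rational, and let

$$
S(U):=\{k\mid G_{k,1},\dots,G_{k,N}\in\mathcal G(U)\}.
$$

**LEMMA 3.7.** *With probability one, the following is true of every rational ball $U$ such that $x_k\in U\subset\mathbb B_{\epsilon_k}(x_k)$ for all large $k$. If $H$ is a cluster point of $\{H_k\}$ and $G_1,\dots,G_p\in\mathcal G(U)$, then*

$$
(H_k,G_{k,1},\dots,G_{k,p})\to(H,G_1,\dots,G_p)
$$

*along some infinite subsequence of $S(U)$.*

*Proof.* Fix a rational ball $U$, a rational ball $O_0$ of matrices, and rational balls $O_1,\dots,O_p$ of tuples, each of which meets $\mathcal G(U)$. The sets

$$
W_i:=\Big\{(y^0,\dots,y^m)\in\prod_{j=0}^m(U\cap\mathcal D^j)\ \Big|\ \big(\nabla c^j(y^j)\big)_{j=0}^m\in O_i\Big\},\qquad i=1,\dots,p,
$$

are nonempty by the definition of $\mathcal G(U)$ and open by Assumption 3.1.

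Let $\mathcal F_k$ be the $\sigma$-algebra of everything that precedes the sampling in iteration $k$. Let $A_k$ be the event that $x_k\in U\subset\mathbb B_{\epsilon_k}(x_k)$ and $H_k\in O_0$. By (C2), $A_k\in\mathcal F_k$. Let $E_k\in\mathcal F_{k+1}$ be the event that $A_k$ occurs and $(x^0_{k,i},\dots,x^m_{k,i})\in W_i$ for $i=1,\dots,p$. Since $\epsilon_k\le\epsilon_0$,

$$
\mathbb P(E_k\mid\mathcal F_k)\ge\prod_{i=1}^p\frac{\operatorname{vol}W_i}{(\operatorname{vol}\mathbb B_{\epsilon_0}(0))^{m+1}}>0\quad\text{on }A_k .
$$

By Lévy's lemma, outside a null set, $E_k$ occurs infinitely often whenever $A_k$ does. There are countably many choices of $U,O_0,\dots,O_p$, so one null set serves for all of them.

Now take a run outside this null set, and $U,H,G_1,\dots,G_p$ as in the statement. For any rational balls $O_0\ni H$ and $O_i\ni G_i$, the event $A_k$ occurs infinitely often, and hence so does $E_k$. On $E_k$ we have $k\in S(U)$, $H_k\in O_0$, and $G_{k,i}\in O_i$ for $i=1,\dots,p$. Shrinking the balls gives the subsequence. ∎

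We now come to the exchange argument.

**LEMMA 3.8.** *With probability one, $K$ is infinite.*

*Proof.* Take a run for which the conclusion of Lemma 3.7 holds, and suppose that $K$ is finite. For large $k$, the parameters $\epsilon_k=\epsilon$ and $\rho_k=\rho$ are then constant and $\Delta_k>\nu\epsilon^2$. By Lemma 3.5, $\sum_k\alpha_k<\infty$ and $x_k$ converges to some $\overline x$.

Let $U\ni\overline x$ be a rational ball of diameter less than $\epsilon$. For large $k$ we have $x_k\in U\subset\mathbb B_\epsilon(x_k)$, the step size $\alpha_k/\gamma$ is rejected, and $x_k+(\alpha_k/\gamma)d_k\in U$. Lemma 3.6 then provides $G_{k,0}\in\mathcal G(U)$ with

$$
q_\rho(d_k;x_k,G_{k,0},H_k)\ge q_k(d_k)+(1-\eta)\nu\epsilon^2. \tag{3.1}
$$

Since $\{H_k\}$ has a cluster point, $S(U)$ is infinite by Lemma 3.7. Define

$$
V:=\limsup_{k\in S(U)}q_k(d_k).
$$

By compactness, there is a subsequence of $S(U)$ along which $q_k(d_k)\to V$, $d_k\to\overline d$, $H_k\to H\succ0$, and $G_{k,i}\to G_i\in\mathcal G(U)$ for $i=0,\dots,N$. Put $Q_i(d):=q_\rho(d;\overline x,G_i,H)$.

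Taking limits in $q_k(d_k)\le q_k(d)$ shows that $\overline d$ minimizes $\max_{1\le i\le N}Q_i$, with value $V$. By strict convexity, $\overline d$ is the only point at which $Q_1,\dots,Q_N$ are all at most $V$. Taking limits in (3.1) gives $Q_0(\overline d)>V$. Thus the convex sets $\{d\mid Q_i(d)\le V\}$, $i=0,\dots,N$, have no common point. Since $p\ge n+1$, Helly's theorem yields indices $i_1,\dots,i_p\in\{0,\dots,N\}$, with repetitions allowed, such that

$$
\max_{1\le r\le p}Q_{i_r}(d)>V\quad\text{for every }d\in\mathbb R^n. \tag{3.2}
$$

By Lemma 3.7, there is a second subsequence of $S(U)$ along which $H_k\to H$ and $G_{k,r}\to G_{i_r}$ for $r=1,\dots,p$. Refine it so that $d_k\to d'$. Along this subsequence, for each $r$,

$$
Q_{i_r}(d')=\lim q_\rho(d_k;x_k,G_{k,r},H_k)\le\limsup q_k(d_k)\le V .
$$

This contradicts (3.2). ∎

The rest of the argument is deterministic.

*Proof of Theorem* 3.3. By Lemma 3.8 we may assume that $K$ is infinite. Then $\epsilon_k\to0$, and $\Delta_k\to0$ along $K$. Let $\rho_*:=\lim_k\rho_k\ge0$, and let $\overline x$ be any cluster point of $\{x_k\}$.

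We claim that $(x_k,\Delta_k)\to(\overline x,0)$ along some subsequence. If not, there is $\delta>0$ such that $\max\{\|x_k-\overline x\|,\Delta_k\}\ge\delta$ for all large $k$. For these $k$, the truncated distance $r_k:=\min\{\|x_k-\overline x\|,\delta\}$ satisfies

$$
r_{k+1}\le r_k+(2M/\delta)\,\alpha_k\Delta_k .
$$

This is trivial if $r_k=\delta$; otherwise $\Delta_k\ge\delta$, and it follows from Lemma 3.5. The last term is summable and $\liminf_k r_k=0$, so $r_k\to0$. But then $\Delta_k\ge\delta$ for all large $k$, which is false along $K$. The claim follows.

Refine this subsequence so that $H_k\to H\succ0$, and fix $\epsilon>0$ and $d\in\mathbb R^n$. For large $k$ in the subsequence we have $\mathbb B_{\epsilon_k}(x_k)\subset\mathbb B_\epsilon(\overline x)$, and so

$$
\phi_{\rho_k}(x_k)-\Delta_k=q_k(d_k)\le q_k(d)\le\max_{G\in\mathcal G(\mathbb B_\epsilon(\overline x))}q_{\rho_k}(d;x_k,G,H_k).
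$$

The maximum is over a fixed compact set, so we may pass to the limit:

$$
\phi_{\rho_*}(\overline x)\le\max_{G\in\mathcal G(\mathbb B_\epsilon(\overline x))}q_{\rho_*}(d;\overline x,G,H).
$$

Equality holds at $d=0$. Hence $\overline x$ is stationary for $\phi_{\rho_*}$.

If $\rho_*=0$, this proves (b). If $\rho_*>0$, then $\rho_k$ is reduced only finitely often, so $\rho_k=\rho_*$ for large $k$. By step 3, every large $k\in K$ then satisfies $v(x_k)\le\theta_k$ and $\theta_{k+1}=\beta_\theta\theta_k$. Thus $v(x_k)\to0$ along $K$, and the continuity of $v$ gives the feasibility statement in (a). ∎

## 4. Two examples.

This section is not needed for the proof. It shows that Assumptions 3.1 and 3.2 do not imply the theorem if either (C1) or (C2) is omitted. Both examples have $m=0$ and $\rho_0=1$; adding the constraint $c^1\equiv-1$ would change nothing. In both, $K$ is empty and the iterates converge to a point that is not stationary in the sense of Definition 3.4, whatever samples are drawn.

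*Example* 4.1. *Condition (C1) cannot be omitted.* Let $C\subset[0,1]$ be closed and nowhere dense with measure $1/2$, and let

$$
f(x)=-x+10\operatorname{vol}\big(C\cap(-\infty,x]\big),\qquad\mathcal D=\mathbb R\setminus C .
$$

Then $f$ is Lipschitz and $f'=-1$ on the open dense set $\mathcal D$, so no point satisfies Definition 3.4.

Take $x_0=-1$, $H_k=1$, and $\nu\epsilon_0^2<1/2$. Every iteration has $d_k=1$ and $\Delta_k=1/2$, so $K$ is empty. By (2.4), $0\le x_{k+1}-x_k\le2$. Since $f(x_k)\le f(x_0)=1$, while $f(x)=5-x>1$ on $[1,3]$, the iterates remain in $[-1,1)$. They therefore converge, and Assumption 3.2 holds.

The example does not depend on our convention about equality in (2.3). If $\gamma$ and the replacement points are chosen rational, then equality at a trial point is possible for only countably many $\eta$.

*Example* 4.2. *Condition (C2) cannot be omitted, even for convex $f$.* Write $x=(y,z)\in\mathbb R^2\times\mathbb R$, and let

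$$
f(x)=\|y\|-z,\qquad\mathcal D=\{x\mid y\ne0\}.
$$

The set $\mathcal D$ has full measure, so (C1) holds. Every gradient has the form $(u,-1)$ with $\|u\|=1$, so no point is stationary. Fix any $p\ge4$, and put

$$
\psi:=\frac{\pi}{4(p+1)},\qquad\mu:=\frac{1-\cos\psi}{2}\in\big(0,\tfrac12\big).
$$

Take $\gamma<\mu/4$, $\nu\epsilon_0^2<\mu/2$, and $0<\|y_0\|\le1$. We choose $H_k$ after seeing the sample.

Suppose that $r:=\|y_k\|\in(0,1]$, and let $(u_i,-1)$, $i=0,\dots,p$, be the gradients in the model. The unit vectors within angle $\pi/4$ of $-y_k$ form a closed arc of length $2\psi(p+1)$. This arc cannot be covered by $p+1$ open arcs of length $2\psi$. Let $w$ be its first point, counterclockwise, with $u_i^Tw\le\cos\psi=1-2\mu$ for all $i$.

Write $r/2=\lambda\gamma^l$ with $\lambda\in[1,1/\gamma)$ and an integer $l\ge0$, and set $d:=\lambda(w,1-\mu)$. Let $g$ be the first model gradient that maximizes $g^Td$. Then $\sigma:=-g^Td$ lies in $[\lambda\mu,2\lambda]$. Define

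$$
H_k:=I-\frac{dd^T}{\|d\|^2}+\frac{gg^T}{\sigma}.
$$

This matrix is positive definite and depends continuously on $(d,g)$ over the compact set where $1\le\|d\|\le2/\gamma$, $\|g\|=\sqrt2$, and $g^Td\le-\mu$. Its eigenvalues therefore lie in a fixed compact subinterval of $(0,\infty)$. Since $H_kd=-g$ and $g$ attains the maximum in the model at $d$, we have $d_k=d$. Consequently $\Delta_k=\sigma/2\ge\mu/2$, and $k\notin K$.

For a trial step size $t$, put $\tau=\lambda t$. Then

$$
f(x_k+td_k)-f(x_k)=\|y_k+\tau w\|-r-(1-\mu)\tau\ge\mu\tau-2r .
$$

If $t=\gamma^i$ with $i<l$, then $\tau\ge r/(2\gamma)>2r/\mu$, so $t$ is rejected. If $t=\gamma^l$, then $\tau=r/2$ and

$$
r/2\le\|y_k+\tau w\|\le r\sqrt{5/4-\cos(\pi/4)}\le3r/4 .
$$

In this case $f$ decreases by at least $r/4+(1-\mu)r/2>r/2\ge t\Delta_k$. The step is accepted, and the new point lies in $\mathcal D$.

By induction, $0<\|y_{k+1}\|\le\frac34\|y_k\|$ and $\|x_{k+1}-x_k\|\le\|y_k\|$ for all $k$. Hence the iterates converge, Assumption 3.2 holds, and $K$ is empty.

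## 5. Conclusion.

We have proved all the conclusions of the Curtis–Overton theorem, for every sample size $p\ge n+1$, under its stated assumptions and the implicit conditions (C1) and (C2). Neither condition can be omitted. The proof also isolates the role of each hypothesis on the sampling: (C1) is used only in Lemma 3.6, randomness and (C2) only in Lemma 3.7, and the bound $p\ge n+1$ only in the application of Helly's theorem.
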